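\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{A Dimension-Free Positivstellensatz over Quadratic Maps\\
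and Minimizing Sums of Rational Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a version of Putinar's Positivstellensatz whose degree bound does not
involve the number of variables. It applies to polynomials built from $m$
arbitrary quadratic functions on the unit ball. For a fixed degree and penalty
constant, positivity with margin $\varepsilon$ has a certificate of degree
$\mathrm{poly}(m)/\sqrt\varepsilon$. The exponent of $\varepsilon$ is optimal.
For quadratic data and fixed $\varepsilon$, degree $O(m)$ suffices, which is also
optimal. The proof rests on a rounding theorem for pseudo-moments, which also
gives a dimension-free convergence rate for the sum of squares (SOS) hierarchy
for sums of rational functions. As an application, the hierarchy for a sum of $N$
generalized Rayleigh quotients converges at a rate independent of the size of the
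matrices. Under quadratic growth, it is exact at an order independent of that size.
\end{abstract}

\section{Introduction}
Let $\B$ be the closed unit ball of $\R^n$ and let $g_0:=1-\|x\|^2$. The subject
of this paper is the problem
\begin{equation}\label{pro}
\rho:=\min_{x\in\K}f(x),\qquad f:=\sum_{i=1}^N\frac{p_i}{q_i},\tag{SRFO}
\end{equation}
where
\[
\K:=\{x\in\B\mid g_j(x)\ge0,\ j=1,\dots,J\}.
\]
In many applications the polynomials $p_i,q_i,g_j$ are built from a few quadratic
functions. A sum of $N$ generalized Rayleigh quotients involves $2N$ quadratic
forms, however large $n$ is. A quadratic program over an intersection of a few
ellipsoids is another example.

To quantify this structure, fix a linear space $\V$ of polynomials of degree at
most two that contains $1$ and $\|x\|^2$, and put $m:=\dim\V$. Let
\[
\cP_1:=\{\varphi\in\V\mid|\varphi|\le1\text{ on }\B\},\qquad
\cP_d:=\operatorname{conv}\{\varphi_1\cdots\varphi_d\mid\varphi_i\in\cP_1\}.
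\]
The matrices of these quadratics may have full rank and need not commute.
Whenever we refer to \eqref{pro}, the following is in force. Here $\Q_d(g_0)$ is
the truncated quadratic module of the ball.

\begin{assumption}\label{as}
(i) $\K\neq\emptyset$ and $p_i,q_i,g_j\in\cP_d$;
(ii) $q_i-1/\kappa\in\Q_d(g_0)$ for some $\kappa\ge1$ and all $i$.
\end{assumption}

For $d=1$, part (ii) just says that $q_i\ge1/\kappa$ on $\B$. Every polynomial is
a multiple of an element of some $\cP_d$ if $\V$ contains all quadratics. We are
interested in the case where $m$ is much smaller than $n$.

For $N=1$ and $q_1=1$, problem \eqref{pro} is solved by Lasserre's hierarchy
\cite{Las}, which converges by Putinar's Positivstellensatz \cite{Put}. Degree
bounds were obtained in \cite{NS,BM}, and on the sphere the error at order $k$ is
$O((n/k)^2)$ \cite{FF}. The dependence on $k$ has recently been settled. The
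worst-case error is $\Theta(k^{-2}\log^4k)$ in general \cite{Opt,ZG}. It is
$\Theta(k^{-2})$ under a linear error bound and $\Theta(k^{-4})$ under linear
independence of the active gradients \cite{Opt}. The constants in these results
depend on the instance, and in particular on $n$. So does the bound of Huang
\cite{Hua} on the order at which finite convergence \cite{Nie} occurs.

For few quadratics one may hope to remove $n$. With a single constraint, the
S-lemma \cite{PT} gives a certificate of degree two in every dimension, but the
S-lemma fails for two constraints. For fixed $m$ there are polynomial-time
algorithms \cite{Bar,GP,Bie}, which use critical points and do not bound the
degree of SOS certificates. The closest bounds for hierarchies that we know are
the following. On the simplex, which corresponds to simultaneously diagonal
forms, the error is $O(1/k)$ uniformly in $n$ \cite{dKLP}. Orders logarithmic in
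$n$ suffice for several classes of forms \cite{BH,BKS14}. Jeronimo, Wu, and Xu
\cite{JWX} proved a dimension-free de Finetti theorem in the Hilbert--Schmidt
norm, a norm in which $\cP_d$ is not bounded uniformly in $n$.

For $N>1$, Bugarin, Henrion, and Lasserre \cite{BHL} introduced a hierarchy that
avoids a common denominator. Guo, Wang, and Zheng \cite{GWZ} derived its SOS dual
and applied it to sums of generalized Rayleigh quotients. They also bounded the
order needed for accuracy $\varepsilon$. Their bound is doubly exponential in
$1/\varepsilon$ and grows with $n$. Since the relaxation of order $k$ has size
$n^{O(k)}$, the scalability of the method depends on whether the order has to
grow with $n$. We show that it does not.

\vskip5pt
\noindent{\bf Contributions.}
\begin{enumerate}
\item We prove a rounding theorem (Theorem \ref{th:round}). Every pseudo-moment
functional of order $k$ splits into pieces that agree on $\cP_1$ with evaluations
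at points of $\B$, up to an average error $\mathrm{poly}(m)/k^2$.
\item We deduce an effective Putinar Positivstellensatz whose degree depends
neither on $n$ nor on the number of constraints (Theorem \ref{th:put}). For $d=1$
it is an S-lemma for many constraints, with SOS multipliers of dimension-free
degree. We also obtain a dimension-free convergence rate for \eqref{pro}
(Theorem \ref{th:rate}). Under a linear error bound the rate is $k^{-2}$, which
cannot be improved even for $n=3$.
\item For sums of generalized Rayleigh quotients with quadratic growth at the
maximizer, we prove that the hierarchy is exact at an order independent of $n$
(Theorem \ref{th:exact}).
\end{enumerate}

Section \ref{sec:pre} fixes notation and recalls the relaxations. Section
\ref{sec:round} proves the rounding theorem. Section \ref{sec:rate} derives the
degree bounds and discusses their sharpness. Section \ref{sec:app} treats
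Rayleigh quotients.

\section{Notation and Preliminaries}\label{sec:pre}
We write $\R[x]_k$ for the polynomials of degree at most $k$. For symmetric
matrices, $\|A\|$, $\|A\|_F$ and $\|A\|_{\tr}$ are the operator, Frobenius and
trace norms, $|A|:=(A^2)^{1/2}$, and $\langle A,Y\rangle:=\tr(AY)$. Negative
powers of a singular matrix are taken on its range. Unless stated otherwise, $C$
is an absolute constant that may change from line to line. The constraint
violation is
\[
v(x):=\max\{0,-g_1(x),\dots,-g_J(x)\}.
\]

\subsection{Sums of squares and pseudo-expectations}
Let $\g:=\{g_0,\dots,g_J\}$. The truncated quadratic module $\Q_k(\g)$ consists
of the sums $\sigma+\sum_{j=0}^J\sigma_jg_j$ in which $\sigma,\sigma_j$ are SOS
and every term has degree at most $2k$. We also use the modules $\Q_k(g_0)$ of
$\B$ and $\W_k:=\Q_k(4-\|x\|^2)$ of $2\B$. Each has a single generator, so
\[
\Q_k(g_0)\Q_l(g_0)\subseteq\Q_{k+l}(g_0),\qquad
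\W_k\W_l\subseteq\W_{k+l}.
\]
Moreover, $\W_k\subseteq\Q_k(g_0)$.

Two classical facts will be used. By the S-lemma, a quadratic that is nonnegative
on $\B$ (resp.\ $2\B$) lies in $\Q_1(g_0)$ (resp.\ $\W_1$). By the
Markov--Luk\'acs theorem, a univariate polynomial of degree at most $2l$ that is
nonnegative on $[a,b]$ lies in $\Q_l((t-a)(b-t))$. We also record the identities
\begin{align}
2(1\pm UW)&=(1+U)(1\pm W)+(1-U)(1\mp W),\label{id1}\\
2(U^2+W^2\pm2TUW)&=(1\pm T)(U+W)^2+(1\mp T)(U-W)^2.\label{id2}
\end{align}

\begin{lemma}\label{lm:unit}
If $p\in\cP_d$, then $1\pm p\in\Q_d(g_0)$. Moreover, $1$ is an interior point of
$\Q_k(g_0)$ in $\R[x]_{2k}$.
\end{lemma}
\begin{proof}
The S-lemma and \eqref{id1} give the first claim for any product of $d$
quadratics bounded by $1$ on $\B$, and hence for convex combinations. Every
monomial of degree at most $2k$ is such a product with $d=k$, which gives the
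second claim.
\end{proof}

\begin{definition}
A \emph{pseudo-expectation of order $k$} is a linear functional $L$ on
$\R[x]_{2k}$ with $L(1)=1$ that is nonnegative on $\Q_k(g_0)$. Its mean is
$a:=L(x)$ and its covariance is $\Gamma:=L(xx^\T)-aa^\T$. We write
$\Var_L(\varphi):=L(\varphi^2)-L(\varphi)^2$. A \emph{partition of order $r$} is
a finite family $(\sigma_\alpha)$ in $\W_r$ with $\sum_\alpha\sigma_\alpha=1$.
\end{definition}

Note that $\Gamma\succeq0$ and $\|a\|^2+\tr\Gamma\le1$. A partition of order
$r<k$ splits $L$ into \emph{pieces}
\[
L_\alpha:=L(\sigma_\alpha\,\cdot\,)/\pi_\alpha,\qquad
\pi_\alpha:=L(\sigma_\alpha),
\]
which are pseudo-expectations of order $k-r$. If $\pi_\alpha=0$, then
$L(\sigma_\alpha\,\cdot\,)$ vanishes on $\R[x]_{2k-2r}$ by Lemma \ref{lm:unit},
and we ignore $\alpha$. We write $\E$ for the average with weights $\pi_\alpha$.
Then $\E L_\alpha=L$ on $\R[x]_{2k-2r}$, and the means and covariances of the
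pieces satisfy
\begin{equation}\label{total}
\Gamma=\E\,\Gamma_\alpha+\E\,(a_\alpha-a)(a_\alpha-a)^\T.
\end{equation}
Likewise $\E\Var_{L_\alpha}(\varphi)\le\Var_L(\varphi)$ whenever both sides are
defined. Each piece can be split again by a partition of its own. The result is a
partition whose order is the largest total order used along a branch.

\subsection{The SDP relaxations}
For $k\ge d$, the SOS relaxation of \eqref{pro} is
\begin{equation}\label{D}
\rho_k:=\left\{\begin{aligned}
\sup_{\gamma,h_i}\ &\gamma\\
\text{s.t. }&p_1+\Big(\sum_{i=2}^Nh_i-\gamma\Big)q_1\in\Q_k(\g),\\
&p_i-h_iq_i\in\Q_k(\g),\quad h_i\in\R[x]_{2k-2d},\quad i=2,\dots,N.
\end{aligned}\right.\tag{D$k$}
\end{equation}
In \cite{GWZ} the $h_i$ may have larger degree when the denominators have degree
less than $2d$. This can only improve $\rho_k$, so our error bounds hold for that
version too. The dual of \eqref{D} is the moment relaxation of \cite{BHL}:
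\begin{equation}\label{P}
\left\{\begin{aligned}
\inf_{L_i}\ &\sum_{i=1}^NL_i(p_i)\\
\text{s.t. }&L_i\ge0\text{ on }\Q_k(\g),\quad L_1(q_1)=1,\\
&L_i(q_ih)=L_1(q_1h)\quad\text{for all }h\in\R[x]_{2k-2d}\text{ and all }i.
\end{aligned}\right.\tag{P$k$}
\end{equation}
By Lemma \ref{lm:unit}, $p_i+2\kappa q_i=1+(1+p_i)+2\kappa(q_i-1/\kappa)$ is
interior to $\Q_k(\g)$. Thus $h_i=-2\kappa$, $\gamma=-2N\kappa$ is strictly
feasible for \eqref{D}. Hence \eqref{P} has value $\rho_k$, and
$-2N\kappa\le\rho_k\le\rho\le N\kappa$.

\section{Rounding pseudo-expectations}\label{sec:round}
In this section we show how to make the \emph{defect}
\[
\delta(L):=\min_{x\in\B}\ \max_{\varphi\in\cP_1}|L(\varphi)-\varphi(x)|\in[0,2]
\]
small by splitting $L$. Conditioning a pseudo-expectation while tracking a
potential is a standard approach to rounding \cite{BRS,BKS14,BKS17}. Here we
cannot make the whole covariance small, because that needs an order growing with
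$n$. Instead we identify the few directions that obstruct rounding and localize
only those.

\subsection{The obstruction to rounding}
For $\varphi\in\V$, let $A_\varphi$ be the symmetric matrix of its quadratic
part. The space $\A:=\{A_\varphi\mid\varphi\in\V\}$ contains $I$ and has
dimension $m'\le m-1$. The next lemma uses the classical observation that a
Lagrangian Hessian has few negative eigenvalues when there are few constraints
(see \cite{Agr,Yuan}).

\begin{lemma}\label{lm:obs}
Let $L$ be a pseudo-expectation with covariance $\Gamma$. There is $A\in\A$ with
$\|A\|\le1$ and at most $2m$ negative eigenvalues such that
$\langle A,\Gamma\rangle\le-\delta(L)/12$.
\end{lemma}
\begin{proof}
Regard symmetric matrices as elements of the dual space $\A^*$, with the norm
$\nu_0(Y):=\max\{\langle A,Y\rangle\mid A\in\A,\ \|A\|\le1\}$. Choose a norm
$\nu$ on $\A^*$ that is differentiable away from $0$ and satisfies
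$\nu_0\le\nu\le2\nu_0$. Let $Z$ be the orthogonal complement of
$\{\nabla\varphi(a)\mid\varphi\in\V\}$, where $a$ is the mean of $L$. Then
\[
\varphi(a+\xi)-L(\varphi)=\langle A_\varphi,\xi\xi^\T-\Gamma\rangle
\qquad(\xi\in Z,\ \varphi\in\V).
\]
Since $I\in\A$, the function $\nu(\xi\xi^\T-\Gamma)$ is coercive on $Z$. Let
$\xi$ be a minimizer and $\Delta\le\nu(\Gamma)\le2$ the minimum.

For $\varphi\in\cP_1$ we have $\|A_\varphi\|\le2$ and
$\|\nabla\varphi(0)\|\le1$. Hence $|\varphi(a+\xi)-L(\varphi)|\le2\Delta$, and
$\|\nabla\varphi\|\le8$ on $\sqrt3\,\B$. Taking $\varphi=\|x\|^2$ in the display
gives $\|a+\xi\|^2\le1+\Delta$, so $a+\xi$ is within $\Delta/2$ of $\B$.
Projecting it to $\B$ shows that $\delta(L)\le6\Delta$.

If $\Delta=0$, take $A=0$. Otherwise let $2A\in\A$ be the derivative of $\nu$ at
$\xi\xi^\T-\Gamma$. Then $\langle2A,\cdot\rangle\le\nu\le2\nu_0$, so $\|A\|\le1$.
Also $\langle2A,\xi\xi^\T-\Gamma\rangle=\Delta$. Stationarity under scaling of
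$\xi$ gives $\xi^\T A\xi=0$. Therefore
$\langle A,\Gamma\rangle=-\Delta/2\le-\delta(L)/12$.

Finally, let $\eta\in Z$ be orthogonal to $\{F\xi\mid F\in\A\}$. In $\A^*$ we
have $(\xi+t\eta)(\xi+t\eta)^\T=\xi\xi^\T+t^2\eta\eta^\T$, so minimality gives
$\eta^\T A\eta\ge0$. These $\eta$ form a subspace of codimension at most $2m$.
\end{proof}

\subsection{Removing the obstruction}
A single quadratic can be localized with the Fej\'er--Korovkin kernel.

\begin{lemma}\label{lm:ker}
Let $t\in\R[x]_2$ satisfy $|t|\le2$ on $2\B$, and let $r\ge1$. There is a
partition of order $2r$ such that $\E\Var_{L_\alpha}(t)\le40/r^2$ for every $L$
of order at least $2r+2$.
\end{lemma}
\begin{proof}
The Fej\'er--Korovkin kernel is a nonnegative polynomial
$D(\vartheta)=1+2\sum_{l=1}^r\lambda_l\cos l\vartheta$ with
$\lambda_1=\cos\frac{\pi}{r+2}$. For $\alpha=1,\dots,r+2$, put
$\vartheta_\alpha:=2\pi\alpha/(r+2)$ and $t_\alpha:=2\cos\vartheta_\alpha$.
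Define univariate polynomials $\phi_\alpha$ of degree at most $r$ by
\[
\phi_\alpha(2\cos\vartheta):=
\frac{D(\vartheta-\vartheta_\alpha)+D(\vartheta+\vartheta_\alpha)}{2(r+2)}.
\]
They are nonnegative on $[-2,2]$. Averaging over the nodes is exact up to
trigonometric degree $r+1$, so $\sum_\alpha\phi_\alpha=1$. Since
$(2\cos\vartheta-t_\alpha)^2\le8(1-\cos(\vartheta\pm\vartheta_\alpha))$, the same
fact gives
\[
40/r^2-\sum_\alpha\phi_\alpha(t)(t-t_\alpha)^2\ge40/r^2-8(1-\lambda_1)\ge0
\qquad\text{on }[-2,2].
\]
Now substitute the quadratic $t$, for which $4-t^2=(2-t)(2+t)\in\W_2$. By the
Markov--Luk\'acs theorem, $\phi_\alpha(t)\in\W_{2r}$ and the left side above lies
in $\W_{2r+2}$. Apply $L$ and use
$\Var_{L_\alpha}(t)\le L_\alpha((t-t_\alpha)^2)$.
\end{proof}

Removing one obstruction can create another, and obstructions occur at many
scales. We therefore construct a bounded potential that increases at each step in
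proportion to the order spent.

Fix $\tau>0$. By John's theorem, $\A$ has a Euclidean norm with
$\|A\|\le\|A\|_e\le\sqrt m\,\|A\|$. Let $\vol(F_1,\dots,F_s)$ be the
corresponding volume of the parallelotope spanned by $F_1,\dots,F_s$. For $L$
with covariance $\Gamma$, put $\widehat A:=\Gamma^{1/2}A\Gamma^{1/2}$ and define
\begin{gather*}
z_L(A):=\|\widehat A\|_{\tr}+\tau\|A\|_e,\qquad
V_s(L):=\max\{\vol(F_1,\dots,F_s)\mid F_i\in\A,\ z_L(F_i)\le1\},\\
\Psi(L):=\sum_{s=1}^{m'}\big(\tau\,V_s(L)^{1/s}\big)^{1/4}.
\end{gather*}
We set $V_0:=1$. The function $z_L$ is a norm and $V_s\le\tau^{-s}$, so
$0\le\Psi\le m$.

\begin{lemma}\label{lm:step}
Suppose that $\delta(L)\ge12\sqrt m\,\tau$. There are an integer
$1\le r\le Cm^5\tau^{-1/2}$ and a partition of order $2r$ such that, if $L$ has
order at least $2r+2$,
\[
\E\,\Psi(L_\alpha)\ge\Psi(L)+\frac{r\,\tau^{1/2}}{C\,m^{27/4}}.
\]
\end{lemma}
\begin{proof}
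Write $z=z_L$, $z_\alpha=z_{L_\alpha}$ and $V_s=V_s(L)$.

\emph{Step 1: choice of a matrix.}
Let $A_0$ be given by Lemma \ref{lm:obs}. Then
$\tr\widehat A_0\le-\sqrt m\,\tau\le-\tau\|A_0\|_e$. The absolute values of the
negative eigenvalues of $\widehat A_0$ therefore sum to
$(\|\widehat A_0\|_{\tr}-\tr\widehat A_0)/2\ge z(A_0)/2$. There are at most $2m$
of them, so $\|\widehat A_0\|\ge z(A_0)/(4m)$.

Let $A$ maximize $\|\widehat A\|^{10}/\|A\|_e$ subject to $z(A)=1$. Put
$\theta:=\|\widehat A\|\le1$ and $\lambda:=\|A\|_e\ge\theta$. Comparison with
$A_0/z(A_0)$, and then with $F/z(F)$ for any nonzero $F\in\A$, gives
\begin{equation}\label{ext}
\frac{\theta^{10}}{\lambda}\ge\frac{\tau}{(4m)^{10}},\qquad
\|\widehat F\|^{10}\le\theta^{10}\,z(F)^9\,\frac{\|F\|_e}{\lambda}.
\end{equation}

\emph{Step 2: choice of the partition.}
Let $e$ be a unit vector with $\widehat Ae=\pm\theta e$. Write $e=e_0+e_1$, where
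$e_0$ is the projection of $e$ to the eigenspaces of $\Gamma$ with eigenvalues
less than $\theta/(4\lambda)$. Then
\[
\theta/4\ge|e_0^\T\widehat Ae_0|
=\big|\pm\theta(1-2\|e_1\|^2)+e_1^\T\widehat Ae_1\big|
\ge\theta(1-3\|e_1\|^2),
\]
so $\|e_1\|^2\ge1/4$. The vector $u:=\Gamma^{-1/2}e_1$ satisfies
$\|u\|^2\le4\lambda/\theta$. We use the partition of Lemma \ref{lm:ker} with
\[
t:=u^\T x/\|u\|,\qquad r:=\big\lceil102\sqrt{\lambda/\theta}\,\big\rceil.
\]
Then $r\le103\sqrt{\lambda/\theta}\le Cm^5\tau^{-1/2}$, by \eqref{ext} and
$\theta\le1$.

Put $S:=\Gamma^{-1/2}(\E\,\Gamma_\alpha)\Gamma^{-1/2}$. By \eqref{total},
$0\preceq S\preceq I$. By Lemma \ref{lm:ker},
$e_1^\T Se_1\le40\|u\|^2/r^2\le1/64$, and hence $\|Se_1\|\le1/8$. The vector
$w:=(I-S)e_1$ thus satisfies $e^\T w\ge1/4-1/8$. Consequently,
\begin{equation}\label{w}
\|\widehat Aw\|\ge\theta/8,\qquad I-S\succeq(I-S)^2\succeq ww^\T.
\end{equation}

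\emph{Step 3: no term of the potential decreases.}
Let $M_\alpha:=\Gamma_\alpha^{1/2}\Gamma^{-1/2}$, so that
$\E\,M_\alpha^\T M_\alpha=S$. By \eqref{total}, the range of $\Gamma_\alpha$ lies
in that of $\Gamma$. Hence
$\Gamma_\alpha^{1/2}F\Gamma_\alpha^{1/2}=M_\alpha\widehat FM_\alpha^\T$, and this
matrix has trace norm at most $\tr(M_\alpha|\widehat F|M_\alpha^\T)$. If
$z(F)\le1$, then $|\widehat F|\succeq\widehat F^2$, and \eqref{w} gives
\[
\E\,z_\alpha(F)\le\tr(S|\widehat F|)+\tau\|F\|_e
\le z(F)-w^\T|\widehat F|w\le1-\|\widehat Fw\|^2.
\]
Let $F_1,\dots,F_s$ attain $V_s$. Then
$V_s(L_\alpha)\ge V_s/\prod_iz_\alpha(F_i)$. The arithmetic-geometric mean
inequality and Jensen's inequality give
\begin{equation}\label{gain}
\E\,V_s(L_\alpha)^{1/(4s)}
\ge V_s^{1/(4s)}\Big(\frac1s\sum_{i=1}^s\E\,z_\alpha(F_i)\Big)^{-1/4}
\ge V_s^{1/(4s)}\Big(1+\frac1{4s}\sum_{i=1}^s\|\widehat F_iw\|^2\Big).
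\end{equation}

\emph{Step 4: one term increases enough.}
Put $b:=\lambda/(16^{10}m^9)$, and let $s\in\{0,\dots,m'\}$ maximize $V_s/b^s$.
Since $V_1\ge\lambda>b$, we have $s\ge1$ and $V_s^{1/s}\ge b$. With
$F_1,\dots,F_s$ as above, write
\[
A=\sum_{i=1}^sc_iF_i+F,\qquad F\perp F_1,\dots,F_s.
\]
Replacing $F_i$ by $A$ gives a parallelotope of volume at least $|c_i|V_s$. Hence
$|c_i|\le1$ and $z(F)\le1+s\le m$. If $s=m'$, then $F=0$. Otherwise, adjoining
$A$ to $F_1,\dots,F_s$ gives $\|F\|_eV_s\le V_{s+1}\le bV_s$. In both cases
$\|F\|_e\le b$, and \eqref{ext} yields $\|\widehat F\|\le\theta/16$.

As $\|w\|\le1$, it follows from \eqref{w} that
$\sum_i\|\widehat F_iw\|\ge\theta/16$. Thus
$\sum_i\|\widehat F_iw\|^2\ge\theta^2/(256s)$, and \eqref{gain} gives
\[
\E\,\Psi(L_\alpha)-\Psi(L)\ge\frac{(\tau b)^{1/4}\theta^2}{1024\,m^2}
\ge\frac{\tau^{1/4}}{Cm^{17/4}}
\Big(\frac{\theta^{10}}{\lambda}\Big)^{1/4}\sqrt{\frac\lambda\theta}
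\ge\frac{r\,\tau^{1/2}}{Cm^{27/4}}.
\]
The last step uses \eqref{ext}.
\end{proof}

\subsection{The rounding theorem}
\begin{proposition}\label{pr:defect}
Let $k\ge1$, and let $L$ have order at least $k+2$. There is a partition of order
$k$ with
\[
\E\,\delta(L_\alpha)\le C\min\big\{m^{16}/k^2,\ \sqrt{m/k}\big\}.
\]
\end{proposition}
\begin{proof}
For the first bound we may assume that $k$ is a power of two. We prove by
induction that $\E\,\delta(L_\alpha)\le24C_1m^{16}/k^2$ can be achieved, where
$C_1$ is a large absolute constant. The case $k=1$ is trivial.

Put $\tau:=C_1m^{31/2}/k^2$. For large $C_1$, every partition supplied by Lemma
\ref{lm:step} has order at most $k/4$. Call a piece \emph{bad} if its defect is
at least $12\sqrt m\,\tau=12C_1m^{16}/k^2$. Starting from $L$, repeatedly apply
Lemma \ref{lm:step} to every bad piece whose branch has used order at most $k/4$.
This process terminates with a partition of order $k/2$.

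Sum the inequalities of Lemma \ref{lm:step} over all splittings, weighted by the
mass of the piece being split. Since $0\le\Psi\le m$, the average order used
along a branch is at most $2Cm^{31/4}\tau^{-1/2}$. For large $C_1$ this is at
most $k/32$. Each remaining bad piece has used order more than $k/4$, so these
pieces have total mass at most $1/8$. Apply the induction hypothesis for $k/2$ to
each of them. The average defect is then at most
\[
\frac{12C_1m^{16}}{k^2}+\frac18\cdot\frac{24C_1m^{16}}{(k/2)^2}
=\frac{24C_1m^{16}}{k^2}.
\]

For the second bound we combine Lemma \ref{lm:obs} with the variance argument of
\cite{BRS}. The polynomials $2^{-n}(1+y^\T x)^2/5$ for $y\in\{\pm1\}^n$, together
with $(4-\|x\|^2)/5$, form a partition of order one. Terms odd in $y$ average to
zero, and $(y^\T u)^2(y^\T u')^2$ has average at most $3\|u\|^2\|u'\|^2$.
Therefore
\[
\sum_y\pi_y(a_y-a)^\T\Gamma y=\tfrac25\|\Gamma\|_F^2,\qquad
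\sum_y\pi_y\|\Gamma y\|^2\le\tfrac45\|\Gamma\|_F^2.
\]
By \eqref{total} and the Cauchy--Schwarz inequality,
$\tr\Gamma-\E\tr\Gamma_\alpha\ge\|\Gamma\|_F^2/5$. Apply this partition
repeatedly to all pieces. Since $\tr\Gamma\le1$, we have
$\E\|\Gamma_\alpha\|_F^2\le5/k$ after some number of rounds smaller than $k$.
Finally, Lemma \ref{lm:obs} gives
$\delta(L_\alpha)\le12\sqrt{2m}\,\|\Gamma_\alpha\|_F$.
\end{proof}

\begin{theorem}\label{th:round}
Let $k\ge1$ and $d_0\ge2$, and let $L$ be a pseudo-expectation of order at least
$k+d_0$. There are a partition of order $k$, points $x_\alpha\in\B$, and numbers
$\delta_\alpha\ge0$ with $\E\,\delta_\alpha\le Cm^{16}/k^2$ such that
\[
|L_\alpha(p)-p(x_\alpha)|\le d^2\delta_\alpha
\qquad\text{for all }d\le d_0\text{ and }p\in\cP_d.
\]
\end{theorem}
\begin{proof}
We first arrange that, for all $\varphi\in\cP_1$,
\begin{equation}\label{two}
|L_\alpha(\varphi)-\varphi(x_\alpha)|\le\delta_\alpha,\qquad
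L_\alpha\big((\varphi-\varphi(x_\alpha))^2\big)\le\delta_\alpha.
\end{equation}
If $k<4m$, the trivial partition with $\delta_\alpha=4$ will do. Otherwise choose
a basis $\psi_1,\dots,\psi_m\in\cP_1$ of $\V$ with maximal determinant. Every
element of $\cP_1$ has coordinates in $[-1,1]$ in this basis. The identity
$\psi_i(2x)=3\psi_i(x)-3\psi_i(0)+\psi_i(-x)$ shows that $|\psi_i|\le7$ on $2\B$.

Apply Lemma \ref{lm:ker} successively to $t=\psi_i/4$, with
$r=\lfloor k/(4m)\rfloor$. Then apply Proposition \ref{pr:defect} with order
$\lfloor k/2\rfloor$ to every piece. Let $x_\alpha$ attain $\delta(L_\alpha)$,
and put
\[
\delta_\alpha:=2\delta(L_\alpha)+m\sum_{i=1}^m\Var_{L_\alpha}(\psi_i).
\]
Then \eqref{two} holds, because $\delta(L_\alpha)^2\le2\delta(L_\alpha)$.
Splitting does not increase average variances, so
$\E\,\delta_\alpha\le Cm^{16}/k^2+640m^2/r^2\le Cm^{16}/k^2$.

It remains to treat a product $p=\varphi_1\cdots\varphi_d$ with
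$\varphi_i\in\cP_1$. Put $U_i:=\varphi_i-\varphi_i(x_\alpha)$. Telescoping twice
gives
\[
p-p(x_\alpha)=\sum_jc_jU_j+\sum_{i<j}T_{ij}U_iU_j.
\]
Here $|c_j|\le1$, and $T_{ij}$ is a product of $d-2$ factors of the form
$\varphi_l$ or $\varphi_l(x_\alpha)$. By Lemma \ref{lm:unit} and \eqref{id2},
$U_i^2+U_j^2\pm2T_{ij}U_iU_j\in\Q_d(g_0)$. By \eqref{two}, $L_\alpha$ of each of
the $d+\binom d2\le d^2$ terms is at most $\delta_\alpha$ in absolute value.
\end{proof}

\section{The Positivstellensatz and convergence rate analysis}\label{sec:rate}
In this section we pass from the ball to $\K$. The weights $\sigma_\alpha$ need
not be SOS, so $\sigma_\alpha g_j$ need not lie in the quadratic module. We took
the weights from the module of the larger ball $2\B$ in order to make this error
negligible. Similar square root expansions are used in \cite{ZG}.

\begin{lemma}\label{lm:sos}
If $\sigma\in\W_r$ with $r\ge1$ and $g_j\in\cP_d$, then
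$\sigma\,(g_j+4^{-r})\in\Q_{3r+d}(\g)$.
\end{lemma}
\begin{proof}
Let $w(t)$ be the Taylor polynomial of $\sqrt{4-t}$ of degree $r$, and put
$R:=4-t-w^2$. The binomial series gives $|R|\le4^{-r}$ on $[0,1]$. Substitute
$t=\|x\|^2$. By the Markov--Luk\'acs theorem, $4^{-r}\pm R\in\Q_{2r}(g_0)$. By
\eqref{id1} and Lemma \ref{lm:unit}, $4^{-r}+Rg_j\in\Q_{2r+d}(g_0)$. Hence
\[
(4-t)(g_j+4^{-r})=w^2g_j+(4^{-r}+Rg_j)+4^{-r}(3-t)\in\Q_{2r+d}(\g).
\]
The claim follows by writing $\sigma=\sigma'+(4-t)\sigma''$ with
$\sigma',\sigma''$ SOS.
\end{proof}

\subsection{Dimension-free degree bounds}
In the next theorem $\K$ may be empty.

\begin{theorem}\label{th:put}
Let $p,g_1,\dots,g_J\in\cP_d$. Suppose that $p+c\,v\ge\varepsilon$ on $\B$, where
$c\ge0$ and $\varepsilon>0$. Then $p\in\Q_k(\g)$ whenever
\[
k\ge C\,d\,m^8\sqrt{\frac{1+c}{\varepsilon}}.
\]
If $d=1$, the same holds whenever $k\ge Cm\,(1+c)^2/\varepsilon^2$.
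\end{theorem}
\begin{proof}
Since $\varepsilon\le1+c$, we may assume $k\ge16d$. Suppose that
$p\notin\Q_k(\g)$. As $1$ is interior to this convex cone, separation gives a
functional $L$ that is nonnegative on it, with $L(1)=1$ and $L(p)\le0$.

Apply Theorem \ref{th:round} with a partition of order $r:=\lfloor k/4\rfloor$.
By Lemma \ref{lm:sos}, $L_\alpha(g_j)\ge-4^{-r}$ for all $j$. Hence
$v(x_\alpha)\le d^2\delta_\alpha+4^{-r}$, and
\[
L(p)=\E\,L_\alpha(p)\ge\E\big(p(x_\alpha)-d^2\delta_\alpha\big)
\ge\varepsilon-(1+c)\big(d^2\,\E\,\delta_\alpha+4^{-r}\big)>0.
\]
This is a contradiction. For $d=1$, the same argument works with
$\delta_\alpha=\delta(L_\alpha)$ and the second bound of Proposition
\ref{pr:defect}.
\end{proof}

\begin{remark}
If $p>\varepsilon$ on $\K$, then by compactness the hypothesis holds for some
$c$. So the theorem covers every polynomial in $\cP_d$ that is positive on $\K$.
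It also bounds refutations. If every point of $\B$ violates some constraint by at
least $\eta>0$, take $p=-1$, $c=2/\eta$ and $\varepsilon=1$. Then
$-1\in\Q_k(\g)$ for $k\ge Cdm^8/\sqrt\eta$.
\end{remark}

\subsection{Convergence rate for sums of rational functions}
We measure the conditioning of \eqref{pro} by an error bound
\begin{equation}\label{eb}
f+c\,v^\omega\ge\rho\quad\text{on }\B,\qquad c\ge0,\quad0<\omega\le1.
\end{equation}
By the \L ojasiewicz inequality, \eqref{eb} always holds for some $c$ and
$\omega$. In the standard cases $\omega=1$ and $c$ does not involve $n$. For
$\K=\B$ one has $c=0$, and the sphere is treated in Section \ref{sec:app}.
Suppose that the $g_j$ are concave and are all at least $\beta>0$ at some point
of $\B$. Moving towards that point shows that
$\operatorname{dist}(x,\K)\le2v(x)/\beta$. So one can take
$c=2\operatorname{Lip}(f)/\beta$.

\begin{theorem}\label{th:rate}
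Under Assumption \ref{as} and \eqref{eb}, for every $k\ge d$,
\[
0\le\rho-\rho_k\le N\eta_k+c\,\eta_k^{\,\omega},\qquad
\eta_k:=\frac{C\kappa^3d^2m^{16}}{k^2}.
\]
\end{theorem}
\begin{proof}
Since $\rho-\rho_k\le3N\kappa$, we may assume $k\ge16d$. Let $(L_i)$ be feasible
for \eqref{P}. As $q_1\in\Q_d(g_0)$, the functional $L:=L_1(q_1\,\cdot\,)$ is a
pseudo-expectation of order $k-d$. Apply Theorem \ref{th:round} to it, with
$d_0=2d$ and a partition of order $r:=\lfloor k/4\rfloor$. For $p\in\cP_d$ we
have $p^2\in\cP_{2d}$, so
\begin{equation}\label{var}
|L_\alpha(p)-p(x_\alpha)|\le d^2\delta_\alpha,\qquad
L_\alpha\big((p-p(x_\alpha))^2\big)\le6d^2\delta_\alpha.
\end{equation}

By Assumption \ref{as}(ii), for $h\in\Q_{2d}(g_0)$,
\[
0\le L_i(\sigma_\alpha h)\le\kappa L_i(q_i\sigma_\alpha h)
=\kappa L(\sigma_\alpha h).
\]
In particular, indices with $\pi_\alpha=0$ contribute nothing to $L_i(p_i)$. For
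the other indices put
$\Lambda_{i\alpha}:=L_i(\sigma_\alpha\,\cdot\,)/\pi_\alpha$. Then
$\Lambda_{i\alpha}(q_i\,\cdot\,)=L_\alpha$, and
$\Lambda_{i\alpha}\le\kappa L_\alpha$ on $\Q_{2d}(g_0)$.

Fix $p\in\cP_d$. Put $b:=q_i(x_\alpha)\in[1/\kappa,1]$ and
$w:=p-(p(x_\alpha)/b)\,q_i$. Then $w/(2\kappa)\in\cP_d$, $w(x_\alpha)=0$, and
\[
b\,\Lambda_{i\alpha}(w)=L_\alpha(w)+\Lambda_{i\alpha}\big(w(b-q_i)\big).
\]
By \eqref{var}, the first term is at most $2\kappa d^2\delta_\alpha$ in absolute
value. By the Cauchy--Schwarz inequality, the second is at most
\[
\kappa\,L_\alpha(w^2)^{1/2}L_\alpha\big((q_i-b)^2\big)^{1/2}
\le12\kappa^2d^2\delta_\alpha.
\]
Since $\Lambda_{i\alpha}(q_i)=1$, we conclude that
\begin{equation}\label{ratio}
\Big|\Lambda_{i\alpha}(p)-\frac{p(x_\alpha)}{q_i(x_\alpha)}\Big|
\le14\kappa^3d^2\delta_\alpha.
\end{equation}

Put $\epsilon_\alpha:=14\kappa^3d^2\delta_\alpha+\kappa4^{-r}$, so that
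$\E\,\epsilon_\alpha\le\eta_k$. Lemma \ref{lm:sos} gives
$\Lambda_{1\alpha}(g_j)\ge-\kappa4^{-r}$. By \eqref{ratio} with $p=g_j$, it
follows that $v(x_\alpha)\le\epsilon_\alpha$. By \eqref{ratio} with $p=p_i$,
\eqref{eb} and Jensen's inequality,
\[
\sum_iL_i(p_i)=\E\sum_i\Lambda_{i\alpha}(p_i)
\ge\E\big(f(x_\alpha)-N\epsilon_\alpha\big)
\ge\rho-c\,\eta_k^{\,\omega}-N\eta_k.
\]
The value of \eqref{P} is $\rho_k$, which completes the proof.
\end{proof}

\subsection{Sharpness}
\begin{example}
The rate $k^{-2}$ for $\omega=1$ is optimal. Let $n=3$ and $g_j=x_3-\varphi_j$,
where the $\varphi_j$ are the four forms
\[
x_1^2-3x_2^2,\qquad x_2^2-3x_1^2,\qquad\pm4x_1x_2-x_1^2-x_2^2.
\]
Since $\max_j\varphi_j\ge0$, we have $x_3+v\ge0$. After rescaling the data,
Theorems \ref{th:put} and \ref{th:rate} therefore apply with constant $m,d,c$. By
\cite[Theorem 2.23]{Opt}, $x_3+\varepsilon\in\Q_k(\g)$ requires
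$k=\Omega(\varepsilon^{-1/2})$ as $\varepsilon\to0$.
\end{example}

\begin{example}
The linear dependence on $m$ in the second bound of Theorem \ref{th:put} is
optimal. We use the following theorem of Grigoriev \cite{Gri} and Schoenebeck
\cite{Sch}. For all large $n$ there is a system of $M=O(n)$ equations
$y_iy_j=b_ey_l$, with $e=\{i,j,l\}$ and $b_e=\pm1$, that has two properties.
First, every $y\in\{\pm1\}^n$ violates at least $M/4$ equations. Second, for some
$k=\Omega(n)$ there is a functional $L$ on $\R[y]_{2k}$ with $L(1)=1$ that is
nonnegative on squares and vanishes on the multiples of $y_i^2-1$ and of
$y_iy_j-b_ey_l$.

Discard unused variables. If $y_i$ occurs in $n_i$ equations, put
$x_i:=\sqrt{n_i/(3M)}\,y_i$. Consider
\[
\Theta:=\frac1M\sum_{e}\Big(|y_iy_j-b_ey_l|+\sum_{t\in e}|y_t^2-1|\Big).
\]
On $\B$ the average of $\sum_{t\in e}y_t^2$ is at most $3$, so $\Theta\le8$. Each
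equation violated by the signs of $y$ contributes at least $1/2$ to the sum, so
$\Theta\ge1/8$ everywhere.

Let the $g_j$ be the quadratics obtained from $\Theta/8$ by replacing the
absolute values with arbitrary signs. They lie in $\cP_1$ for a space $\V$ with
$m\le M+n+2$, and $v=\Theta/8\ge1/64$. Thus $p=-1$ satisfies $p+128\,v\ge1$.
However, $L$ is nonnegative on $\Q_k(\g)$. So $p\notin\Q_k(\g)$ for some
$k=\Omega(m)$.
\end{example}

\begin{remark}
Quadratics cannot be replaced by cubics. For a random cubic form, the SOS bound
on the sphere at any fixed order exceeds the true maximum by a factor that grows
with $n$ \cite{HKP}. On the other hand, we do not claim that the factor $m^{16}$
is optimal. We also do not know whether the rate $k^{-4}$, which holds on the
sphere for fixed $n$ \cite{Opt}, holds uniformly in $n$.
\end{remark}

\section{An application to sums of generalized Rayleigh quotients}\label{sec:app}
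In this section we turn to the problem studied numerically in
\cite[Section 6]{GWZ}:
\begin{equation}\label{ray}
\max_{\|z\|=1}\ \mathcal R(z),\qquad
\mathcal R(z):=\sum_{i=1}^N\frac{z^{\mathrm H}A_iz}{z^{\mathrm H}B_iz}.
\end{equation}
Here $z$ is real or complex, and the $A_i,B_i$ are real symmetric or Hermitian,
respectively. We normalize so that $\|A_i\|\le1$ and
$\kappa^{-1}I\preceq B_i\preceq I$.

Let $x$ be the vector of real coordinates of $z$. Problem \eqref{ray} is
\eqref{pro} with $p_i=-z^{\mathrm H}A_iz$, $q_i=z^{\mathrm H}B_iz$, $g_1=-g_0$
and $d=1$. Thus $-\rho$ is the maximum and $-\rho_k$ is an upper bound for it.

\begin{corollary}\label{co:ray}
For \eqref{ray}, in every dimension and for every $k\ge1$,
\[
0\le\rho-\rho_k\le C\kappa^5N^{17}/k^2.
\]
\end{corollary}
\begin{proof}
Replace $q_i$ by $q_i+g_0$. This changes neither $\rho$ nor $\rho_k$, because
$\Q_k(\g)$ contains $g_0\R[x]_{2k-2}$. Now $1/\kappa\le q_i\le1$ on $\B$, so
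Assumption \ref{as} holds with $m\le2N+2$. The function $f$ is
$4N\kappa^2$-Lipschitz on $\B$, and $v=1-\|x\|^2$ bounds the distance to the
sphere. Hence \eqref{eb} holds with $\omega=1$ and $c=4N\kappa^2$. Apply Theorem
\ref{th:rate}.
\end{proof}

\begin{theorem}\label{th:exact}
For all $N$, $\kappa$ and $\mu>0$ there is $k_0=k_0(N,\kappa,\mu)$ with the
following property. Suppose that an instance of \eqref{ray}, of any dimension,
has a maximizer $z_*$ with
\[
\mathcal R(z)\le\mathcal R(z_*)-\mu\big(1-|z_*^{\mathrm H}z|^2\big)
\qquad\text{for all }\|z\|=1.
\]
Then \eqref{D} has a feasible solution with $\gamma=\rho$ for every $k\ge k_0$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $N,\kappa,\mu$ and on nothing else, and
``bounded'' means bounded by such a constant. All identities are taken modulo
$g_0$. We write $U\succeq W$ if $U-W\in\Q_k(\g)$ for a bounded $k$. Sums and
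products of boundedly many polynomials $\succeq0$ are again $\succeq0$. By
\eqref{id2}, if $U,W$ have bounded degree and $\lambda,\epsilon>0$, then
\begin{equation}\label{young}
\lambda\pm T\succeq0\quad\Longrightarrow\quad
\pm2TUW\preceq\lambda\,(\epsilon U^2+W^2/\epsilon).
\end{equation}

Let $E$ be the line spanned by $z_*$, regarded as a real subspace of dimension
one or two. Write $x=y+w$ with $y\in E$ and $w\perp E$, and put $s:=\|w\|^2$. The
hypothesis says that $f-\rho\ge\mu s$ on the sphere.

\emph{Step 1: polynomial minorants that are tight on $E$.}
Let $a_i,b_i$ be the values of $p_i,q_i$ at $z_*$, and put
\[
t_i:=q_i/b_i,\qquad P_i:=(p_i-a_it_i)/b_i,\qquad R_i:=\|x\|^2-t_i.
\]
Then $p_i/q_i=a_i/b_i+P_i/t_i$ and $1/\kappa\preceq t_i\preceq\kappa$. The
quadratic forms $P_i,R_i$ have bounded norm and vanish on $E$. Hence
$P_i=P_i'+P_i''$, where $P_i'$ is bilinear in $(y,w)$ and $P_i''$ is a quadratic
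form in $w$. The Cauchy--Schwarz inequality has an SOS proof, and
$Cs\pm P_i''\succeq0$. Therefore
\begin{equation}\label{sizes}
(P_i')^2\preceq Cs,\qquad(P_i'')^2\preceq Cs^2\preceq Cs,\qquad P_i^2\preceq Cs.
\end{equation}
The same holds for $R_i=R_i'+R_i''$.

Put $\beta:=\mu/(4N)$. By \eqref{sizes} there is a constant $\eta>0$ with
$\eta(P_i^2+R_i^2)\preceq2\beta s/\kappa$ for all $i$. Fix a univariate
polynomial $\psi$, depending only on $\eta$ and $\kappa$, such that
$|1-t\psi(t)|\le\eta$ on $[1/(2\kappa),2\kappa]$. Define
\[
H_i:=P_i+P_iR_i\psi(t_i)-\beta s,\qquad F:=\sum_{i=1}^NH_i.
\]
Then
\[
P_i-t_iH_i=P_iR_i\big(1-t_i\psi(t_i)\big)+\beta st_i.
\]
The Markov--Luk\'acs theorem and \eqref{young} give
$0\preceq P_i-t_iH_i\preceq2\beta st_i$. With $h_i:=a_i/b_i+H_i$, it follows that
\[
p_i-h_iq_i\succeq0,\qquad F\ge f-\rho-2N\beta s\ge\mu s/2\quad\text{on the sphere}.
\]
Since $\sum_ia_i/b_i=\rho$, we have
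\[
p_1+\Big(\sum_{i=2}^Nh_i-\rho\Big)q_1=(p_1-h_1q_1)+Fq_1.
\]
It therefore suffices to prove that $F\succeq0$.

\emph{Step 2: a certificate near $E$.}
For unit vectors $y\in E$ and $w\perp E$, expand the inequality $F\ge\mu s/2$
along the circle $y\cos\vartheta+w\sin\vartheta$ at $\vartheta=0$. The
first-order term gives $\sum_iP_i'=0$. The second-order term shows that the
biquadratic form
\[
H(y,w):=\|y\|^2D(w)+\psi(1)\sum_iP_i'R_i',\qquad
D(w):=\sum_iP_i''-(N\beta+\mu/2)s,
\]
is nonnegative. By Calder\'on's theorem \cite{Cal}, a nonnegative biquadratic
form in which one group has at most two variables is a sum of squares of bilinear
forms. Thus $H\succeq0$.

Write $\psi(t)-\psi(1)=(1-t)\psi_1(t)$. Then
\[
F-H-\frac{\mu s}2=sD+\psi(1)\sum_i(P_i'R_i''+R_iP_i'')
+\sum_i\psi_1(t_i)P_iR_i^2.
\]
By \eqref{sizes}, each term on the right has the form $TUW$ with
$C\pm T\succeq0$, $U^2\preceq Cs$ and $W^2\preceq Cs^2$. Applying \eqref{young}
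with a small constant $\epsilon$, we find a constant $C_1>0$ such that
\[
G:=F-\mu s/4+C_1s^2\succeq0.
\]

\emph{Step 3: a global certificate.}
Let $\ell:=\lceil8C_1/\mu\rceil$ and $\chi:=(1-s)^\ell\succeq0$. Write
$1-\chi=s\zeta$, where $\zeta$ is a polynomial in $s$ that is nonnegative on
$[0,1]$. Then
\[
F=\chi G+s\Phi,\qquad\Phi:=\zeta F+\chi\,(\mu/4-C_1s).
\]
On the sphere $s\chi\le1/\ell$, so
\[
\Phi\ge\frac\mu2(1-\chi)+\frac\mu4\chi-\frac{C_1}\ell\ge\frac\mu8.
\]
Let $\V$ be spanned by $1$, $\|x\|^2$, $s$ and the $p_i,q_i$, so that
$m\le2N+3$. The polynomial $\Phi$ is a bounded multiple of an element of $\cP_d$
for a bounded $d$. In particular its Lipschitz constant on $\B$ is bounded, and
hence $\Phi+cv\ge\mu/8$ on $\B$ for a bounded $c$. Theorem \ref{th:put} gives
$\Phi\succeq0$. Therefore $F\succeq0$.
\end{proof}

\begin{remark}
When all quotients have the same sign symmetries, the block-diagonal relaxations
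of \cite[Section 4]{GWZ} have the same values as \eqref{D}. Corollary
\ref{co:ray} and Theorem \ref{th:exact} then apply to them as well.
\end{remark}

\end{document}
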